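\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathtt{h}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tnu}{\tilde{\nu}}

\title{A short proof of propagation of chaos for the Fisher-Rao gradient flow, with a correction to its statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
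\maketitle

\begin{abstract}
We study the weighted particle system used by Lazi\'c, Liu and Majka to approximate Fisher-Rao gradient flows in entropic mean-field optimization, and we give a one-page proof of propagation of chaos. Since the particles do not move, all their weights are governed by a single function, which is Lipschitz uniformly in the number of particles. Convergence then follows from the Arzel\`a--Ascoli theorem and the law of large numbers at time zero. The original theorem is false as printed, as we show by two counterexamples. We prove it under its original hypotheses and two further conditions: uniqueness of the mean-field law, which the statement presupposes, and convergence of the weighted initial measures. Both conditions are necessary for that theorem and its corollary to hold together. If the drift is Lipschitz for the $1$-Wasserstein distance, the theorem needs no further condition.
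\end{abstract}

\section{INTRODUCTION}

Let $\X\subset\R^d$. In entropic mean-field optimization one looks for a minimizer of
\begin{equation}\label{eq:energy}
V^\sigma(m)=F(m)+\sigma\operatorname{KL}(m|\pi),\qquad m\in\cP(\X),
\end{equation}
for a given functional $F$, reference measure $\pi$ and parameter $\sigma>0$. The training of wide neural networks is the standard example \citep{Mei,Hu}. One way to reach a minimizer is to follow the Fisher-Rao flow
\begin{equation}\label{eq:FR}
\partial_t\mu_t=-\mu_t\,a(\mu_t,\cdot),
\end{equation}
in which $a$ is the flat derivative of $V^\sigma$ or a smoothed version of it \citep{LuLuNolen,LMS,LuSlepcevWang}. This flow changes mass without transporting it, so its natural discretization consists of $N$ fixed points with evolving weights.

The main result of \citet[Theorem 2.10]{LLM} asserts that this particle system converges to its mean-field limit whenever $a$ is bounded and Lipschitz for the distance $\W_2$. Their argument constructs the limit by Picard iteration on path measures and couples the particles with independent copies of it. It then applies Gr\"onwall's lemma twice and ends with the law of large numbers on path space.

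Our aim is to replace these steps by one compactness argument. The function
\[
\phi^N_t(x)=\int_0^t a(\tmu^N_s,x)\,ds,
\]
where $\tmu^N_s$ is the weighted empirical measure, determines the whole system from its initial state. These functions are uniformly bounded and uniformly Lipschitz, and each of their limit points determines a solution of the mean-field equation.

We do not prove the printed statement, because it is false. Under its hypotheses the mean-field equation can have several solutions, and the particle system need not have a deterministic limit. On an unbounded space the conclusion can fail even when the solution is unique. We prove the statement with these two defects corrected, and we show that the correction retains every case in which the original theorem and its corollary both hold.

\subsection{Contributions}
\begin{itemize}
\item Section~\ref{sec:main} states the propagation of chaos result (Theorem~\ref{thm:main}) and compares it with the original (Corollary~\ref{cor:exact} and Proposition~\ref{prop:auto}). Its complete proof is in Appendix~\ref{app:main} and uses no result of \citet{LLM}.
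\item Section~\ref{sec:counter} gives two counterexamples to the printed statement and identifies the faulty estimate in its proof.
\item Section~\ref{sec:entropic} applies the corrected theorem to a kernelized flow for \eqref{eq:energy}.
\end{itemize}

\section{MAIN RESULTS}\label{sec:main}

Throughout this section $\X\subset\R^d$ is a Borel set, possibly unbounded, $T>0$ is fixed and $p\in\{1,2\}$. The drift $a:\cP_p(\X)\times\X\to\R$ preserves mass, in the sense that
\begin{equation}\label{eq:centred}
\int_\X a(m,x)\,m(dx)=0\qquad\text{for all }m\in\cP_p(\X).
\end{equation}

\subsection{Preliminaries}

We write $\cP_q$ for the probability measures with finite $q$-th moment and $\W_q$ for the $q$-Wasserstein distance. The path space $\cC_T=\cC([0,T];\X\times\R_+)$ carries the supremum norm $\|\cdot\|_T$, and $\W_{2,T}$ denotes the $2$-Wasserstein distance on $\cP_2(\cC_T)$. The projection $\h\rho$ of a measure $\rho$ on $\X\times\R_+$ is the measure on $\X$ given by
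\[
\int f\,d(\h\rho)=\int w f(x)\,\rho(dx,dw).
\]

\begin{assumption}\label{ass}
There are constants $M,L>0$ such that, for all $m,m'\in\cP_p(\X)$ and $x,y\in\X$,
\[
|a(m,x)|\le M,\qquad |a(m,x)-a(m',y)|\le L\big(|x-y|+\W_p(m,m')\big).
\]
\end{assumption}

For $p=2$ this is Assumption 1 of \citet{LLM}; the case $p=1$ is more restrictive. The drift extends by continuity to the closure of $\X$, and positions never change, so we may assume that $\X$ is closed.

We use two textbook facts. Let $E$ be a closed subset of a separable Banach space. A \emph{$q$-test function} on $E$ is a continuous function $f$ with $|f(z)|\le C(1+\|z\|^q)$ for some $C$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $\rho_n,\rho\in\cP_q(E)$, we have $\W_q(\rho_n,\rho)\to0$ if and only if $\int f\,d\rho_n\to\int f\,d\rho$ for all $q$-test functions $f$. In that case $\lim_{R\to\infty}\limsup_n\int_{\|z\|>R}\|z\|^q\,d\rho_n=0$ \citep[Definition 6.8 and Theorem 6.9]{Villani}.
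\item\label{F2} The empirical measure $\rho^N$ of $N$ independent samples from $\rho\in\cP_2(\R^k)$ satisfies $\E[\W_2^2(\rho^N,\rho)]\to0$ \citep[Section 5.1.2]{CD}.
\end{enumerate}
The test function in \ref{F1} may vary with $n$. If $\W_q(\rho_n,\rho)\to0$, and $f_n$ are $q$-test functions with a common constant $C$ that converge to $f$ uniformly on bounded sets, then
\begin{equation}\label{eq:moving}
\int f_n\,d\rho_n\longrightarrow\int f\,d\rho .
\end{equation}
Indeed, $\int|f_n-f|\,d\rho_n\le\sup_{\|z\|\le R}|f_n-f|+4C\int_{\|z\|>R}\|z\|^q\,d\rho_n$ for every $R\ge1$.

\subsection{Mean-field dynamics in exponential form}

Fix $\nu_0\in\cP_2(\X\times\R_+)$ such that $\mu_0:=\h\nu_0\in\cP_p(\X)$. The mean-field equation associated with \eqref{eq:FR} is
\begin{equation}\label{eq:MF}
(X,w_0)\sim\nu_0,\qquad dw_t=-w_t\,a(\h\nu_t,X)\,dt,\qquad \nu_t=\operatorname{Law}(X,w_t),
\end{equation}
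where $\h\nu_t\in\cP_p(\X)$ for all $t\le T$. Let $\cS$ be the set of laws on $\cC_T$ of its solutions. For a bounded continuous function $\phi:[0,T]\times\X\to\R$, define the continuous map
\[
S_\phi:\X\times\R_+\to\cC_T,\qquad S_\phi(x,w)=\big(x,\,w e^{-\phi_t(x)}\big)_{t\le T}.
\]
Integrating the linear equation for $w_t$ describes $\cS$ in terms of push-forwards by these maps.

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{ass}, $\nu\in\cS$ if and only if $\nu=(S_\phi)_\#\nu_0$ for a bounded continuous $\phi$ such that
\begin{equation}\label{eq:phi}
\mu_t:=e^{-\phi_t}\mu_0\in\cP_p(\X),\qquad \phi_t(x)=\int_0^t a(\mu_s,x)\,ds\qquad(t\le T,\ x\in\X).
\end{equation}
In that case $\nu\in\cP_2(\cC_T)$ and $\h\nu_t=\mu_t$.
\end{lemma}

\subsection{The particle system and propagation of chaos}

For each $N$, take random positions $\tilde X^{i,N}\in\X$ and random weights $\tilde w^{i,N}_0\ge0$, $1\le i\le N$, with $\sum_i\tilde w^{i,N}_0=N$. Let the weights solve
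\begin{equation}\label{eq:IPS}
d\tilde w^{i,N}_t=-\tilde w^{i,N}_t\,a(\tmu^N_t,\tilde X^{i,N})\,dt,\qquad
\tmu^N_t=\frac1N\sum_{i=1}^N\tilde w^{i,N}_t\,\delta_{\tilde X^{i,N}}\in\cP_p(\X).
\end{equation}
Solutions exist by Peano's theorem and \eqref{eq:centred}; if there are several, any measurable choice is allowed. Let $\tnu^N$ be the empirical measure of the $N$ paths $(\tilde X^{i,N},\tilde w^{i,N}_t)_{t\le T}$. Its time marginals $\tnu^N_t$ satisfy $\h\tnu^N_t=\tmu^N_t$.

We keep the hypothesis of \citet{LLM} on the initial data: there are i.i.d.\ samples $(X^{i,N},w^{i,N}_0)_{i\le N}$ from $\nu_0$ such that
\begin{equation}\label{eq:init}
\frac1N\sum_{i=1}^N\E\Big[|X^{i,N}-\tilde X^{i,N}|^2+|w^{i,N}_0-\tilde w^{i,N}_0|^2\Big]\longrightarrow0 .
\end{equation}
They also require the i.i.d.\ weights to sum to $N$. This forces $w_0=1$ almost surely, and we do not need it. With $p=2$, their Theorem 2.10 and Corollary 2.11 claim, respectively, that the law $\nu$ of the solution of \eqref{eq:MF} satisfies
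\begin{align}
\E\big[\W_{2,T}(\tnu^N,\nu)\big]&\longrightarrow0,\label{eq:claim1}\\
\sup_{t\le T}\E\big[\W_2(\tmu^N_t,\h\nu_t)\big]&\longrightarrow0.\label{eq:claim2}
\end{align}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:init} hold, and that
\begin{equation}\label{eq:proj}
\E\big[\W_p(\tmu^N_0,\mu_0)\big]\longrightarrow0 .
\end{equation}
Then $\cS$ is nonempty, and the random variables
\[
\Delta_N:=\inf_{\nu\in\cS}\Big\{\W_{2,T}(\tnu^N,\nu)+\sup_{t\le T}\W_p(\tmu^N_t,\h\nu_t)\Big\}
\]
satisfy $\E[\Delta_N]\to0$. In particular, if \eqref{eq:MF} determines a unique law $\nu$, then \eqref{eq:claim1} holds, and for $p=2$ so does \eqref{eq:claim2}.
\end{theorem}

The two added conditions are themselves consequences of the original claims.

\begin{corollary}\label{cor:exact}
Suppose that Assumption~\ref{ass} with $p=2$ and \eqref{eq:init} hold. The following are equivalent:
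\begin{enumerate}[label=(\roman*)]
\item $\cS$ is nonempty, and \eqref{eq:claim1} and \eqref{eq:claim2} hold for every $\nu\in\cS$;
\item $\cS$ has exactly one element, and \eqref{eq:proj} holds.
\end{enumerate}
\end{corollary}

In the usual settings the conditions need no separate verification.

\begin{proposition}\label{prop:auto}
Suppose that Assumption~\ref{ass} and \eqref{eq:init} hold.
\begin{enumerate}[label=(\roman*)]
\item Condition \eqref{eq:proj} holds if $\X$ is bounded, or if all the weights $\tilde w^{i,N}_0$ are bounded by one deterministic constant, or if $p=1$.
\item If $p=1$, then $\cS$ has exactly one element. Hence \eqref{eq:claim1} holds with no further hypothesis.
\end{enumerate}
\end{proposition}

Lemma~\ref{lem:exp}, Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} are proved in Appendix~\ref{app:main}, and Proposition~\ref{prop:auto} in Appendix~\ref{app:auto}. Like the original statement, these results give no rate of convergence.

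\subsection{Discussion of related results and methods in the literature}

The setting and the target statement come from \citet{LLM}. They build on the lifting of \citet{LMSav} and on the weighted particle analysis of \citet{DE}, and their proof follows the coupling scheme presented in \citet{Sznitman}.

The ingredients of our proof are classical. Deducing a mean-field limit from continuity with respect to the initial measure is the method of \citet{Dobrushin}; see \citet{CDFM} for Tanaka's pathwise form of it. For ordinary differential equations, the use of compactness in place of a Lipschitz condition to study dependence on the data goes back at least to \citet{Kamke}. Compactness of the time integral of the growth rate is used by \citet{DJMR} in the long-time analysis of selection equations. The exponential formula for the weights also appears in \citet{LLM}, where it serves to bound them. Our observation is that this formula and compactness suffice for the convergence theorem.

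The closest other result known to us is due to \citet{PD}. She proves a mean-field limit for moving particles with evolving weights, by a stability estimate in the bounded Lipschitz distance. Her measures are compactly supported and her growth rate is a multilinear integral of a Lipschitz kernel, so general drifts satisfying Assumption~\ref{ass} are not covered. \citet{Borghi} obtains rates for an unweighted system with resampling and diffusion, driven by a fixed potential. Both works base their estimates on distances of $\W_1$ type.

\section{COUNTEREXAMPLES TO THE UNCORRECTED STATEMENT}\label{sec:counter}

One drift serves for both examples. Let $d=1$ and $T=1$, and put
\[
\theta(x)=\max\{-1,\min\{x,1\}\},\qquad m_s=\frac{1-s}2\,\delta_{-1}+\frac{1+s}2\,\delta_1\quad(|s|\le1).
\]
Passing from $m_s$ to $m_{s'}$ moves mass $|s-s'|/2$ over distance $2$, so
\begin{equation}\label{eq:sqrt}
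\W_2(m_s,m_{s'})=\sqrt{2|s-s'|}.
\end{equation}
Define
\begin{equation}\label{eq:bad}
a(m,x)=G(m)\Big(\int\theta\,dm-\theta(x)\Big),\qquad
G(m)=\min\Big\{1,\inf_{-1\le s\le0}\W_2(m,m_s)\Big\}.
\end{equation}
The maps $\theta$, $G$ and $m\mapsto\int\theta\,dm$ are $1$-Lipschitz and bounded by $1$. Hence $a$ satisfies Assumption~\ref{ass} with $p=2$, $M=2$ and $L=3$. It clearly satisfies \eqref{eq:centred}.

\begin{proposition}\label{prop:counter}
Let $a$ be given by \eqref{eq:bad}.
\begin{enumerate}[label=(\roman*)]
\item Let $\X=[-1,1]$ and $\nu_0=m_0\otimes\delta_1$, and start the particles from i.i.d.\ samples of $\nu_0$. Then \eqref{eq:claim1} fails for every $\nu\in\cP_2(\cC_T)$, and $\cS$ has more than one element.
\item Let $\X=\R$ and $\nu_0=m_{-1/2}\otimes\delta_1$. Then $\cS$ has exactly one element $\nu$, but \eqref{eq:claim1} fails for some initial data satisfying \eqref{eq:init}.
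\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. Part (i) is a version of the classical non-uniqueness example $\dot r=\sqrt{r_+}$. It also contradicts the uniqueness asserted in \citet[Theorem 2.9]{LLM}.

\begin{remark}
The proofs of their Theorems 2.9 and 2.10 rely on their Proposition D.2(ii), which says that $\h$ is $\W_2$-Lipschitz on measures with bounded weights. To see that it is not, take $\rho_s=\frac12(\delta_{(-1,1-s)}+\delta_{(1,1+s)})$ with $s\downarrow0$. Then $\W_2(\rho_s,\rho_0)\le s$, whereas $\W_2(\h\rho_s,\h\rho_0)=\sqrt{2s}$ by \eqref{eq:sqrt}. The argument given there multiplies a coupling by the product of the two weights, and the resulting measure does not have the required marginals.
\end{remark}

\section{APPLICATION TO ENTROPIC MEAN-FIELD PROBLEMS}\label{sec:entropic}

Let $\X$ be compact, and let the kernel $K:\R^d\to(0,\infty)$ and the density $\pi:\X\to(0,\infty)$ be Lipschitz. The algorithm in \citet[Section 4]{LLM} discretizes \eqref{eq:IPS} for the drift
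\[
a(m,x)=b(m,x)-\int b(m,y)\,m(dy),\qquad
b(m,x)=\frac{\delta F}{\delta\mu}(m,x)+\sigma\log\frac{(K*m)(x)}{\pi(x)} .
\]
Suppose that $\frac{\delta F}{\delta\mu}$ is Lipschitz for the metric $\W_1(m,m')+|x-y|$. This is the case when $F(m)=\Phi(\int g_1\,dm,\dots,\int g_k\,dm)$ with $\Phi$ of class $C^2$ and $g_1,\dots,g_k$ Lipschitz.

The function $(K*m)(x)$ is Lipschitz for the same metric and is at least $\min_{\X-\X}K>0$. Therefore $b$ is bounded and Lipschitz, and
\[
\Big|\int b(m,\cdot)\,dm-\int b(m',\cdot)\,dm'\Big|\le2\operatorname{Lip}(b)\,\W_1(m,m').
\]
Thus Assumption~\ref{ass} holds with $p=1$. Since $\W_2^2\le\operatorname{diam}(\X)\,\W_1$ on $\cP(\X)$, Theorem~\ref{thm:main} and Proposition~\ref{prop:auto} give both \eqref{eq:claim1} and \eqref{eq:claim2} for all initial data satisfying \eqref{eq:init}.

\begin{thebibliography}{99}

\bibitem[Borghi(2026)]{Borghi}
Borghi, G. (2026). Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472.

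\bibitem[Carmona and Delarue(2018)]{CD}
Carmona, R. and Delarue, F. (2018). \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer.

\bibitem[Coghi et~al.(2020)]{CDFM}
Coghi, M., Deuschel, J.-D., Friz, P.~K., and Maurelli, M. (2020). Pathwise McKean--Vlasov theory with additive noise. \emph{Ann. Appl. Probab.}, 30(5):2355--2392.

\bibitem[Desvillettes et~al.(2008)]{DJMR}
Desvillettes, L., Jabin, P.-E., Mischler, S., and Raoul, G. (2008). On selection dynamics for continuous structured populations. \emph{Commun. Math. Sci.}, 6(3):729--747.

\bibitem[Dobrushin(1979)]{Dobrushin}
Dobrushin, R.~L. (1979). Vlasov equations. \emph{Funct. Anal. Appl.}, 13(2):115--123.

\bibitem[Domingo-Enrich et~al.(2020)]{DE}
Domingo-Enrich, C., Jelassi, S., Mensch, A., Rotskoff, G., and Bruna, J. (2020). A mean-field analysis of two-player zero-sum games. \emph{Advances in Neural Information Processing Systems}, 33:20215--20226.

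\bibitem[Hu et~al.(2021)]{Hu}
Hu, K., Ren, Z., \v{S}i\v{s}ka, D., and Szpruch, \L. (2021). Mean-field Langevin dynamics and energy landscape of neural networks. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 57(4):2043--2065.

\bibitem[Kamke(1929)]{Kamke}
Kamke, E. (1929). Zur Theorie der Differentialgleichung $y'=f(x,y)$. \emph{Acta Math.}, 52.

\bibitem[Lazi\'c et~al.(2026)]{LLM}
Lazi\'c, P., Liu, L., and Majka, M.~B. (2026). On propagation of chaos for the Fisher-Rao gradient flow in entropic mean-field optimization. \emph{AISTATS 2026}, PMLR 300. arXiv:2602.15094.

\bibitem[Liero et~al.(2018)]{LMSav}
Liero, M., Mielke, A., and Savar\'e, G. (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Invent. Math.}, 211(3):969--1117.

\bibitem[Liu et~al.(2023)]{LMS}
Liu, L., Majka, M.~B., and Szpruch, \L. (2023). Polyak--\L{}ojasiewicz inequality on the space of measures and convergence of mean-field birth-death processes. \emph{Appl. Math. Optim.}, 87:48.

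\bibitem[Lu et~al.(2019)]{LuLuNolen}
Lu, Y., Lu, J., and Nolen, J. (2019). Accelerating Langevin sampling with birth-death. arXiv:1905.09863.

\bibitem[Lu et~al.(2023)]{LuSlepcevWang}
Lu, Y., Slep\v{c}ev, D., and Wang, L. (2023). Birth--death dynamics for sampling: global convergence, approximations and their asymptotics. \emph{Nonlinearity}, 36(11):5731.

\bibitem[Mei et~al.(2018)]{Mei}
Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA}, 115(33).

\bibitem[Pouradier Duteil(2021)]{PD}
Pouradier Duteil, N. (2021). Mean-field limit of collective dynamics with time-varying weights. arXiv:2103.06527.

\bibitem[Sznitman(1991)]{Sznitman}
Sznitman, A.-S. (1991). Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, pages 165--251. Springer.

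\bibitem[Villani(2009)]{Villani}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\end{thebibliography}

\appendix

\section{PROOF OF PROPAGATION OF CHAOS}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For any bounded continuous $\phi$, the law $\nu=(S_\phi)_\#\nu_0$ lies in $\cP_2(\cC_T)$, and the definition of $\h$ gives $\h\nu_t=e^{-\phi_t}\mu_0$. If \eqref{eq:phi} holds, differentiating $w_t=w_0e^{-\phi_t(X)}$ gives \eqref{eq:MF}.

Conversely, a solution of \eqref{eq:MF} satisfies $w_t=w_0\exp(-\int_0^ta(\h\nu_s,X)\,ds)\le e^{MT}w_0$. By dominated convergence and \ref{F1}, the curve $t\mapsto\h\nu_t$ is $\W_p$-continuous. Hence $\phi_t(x):=\int_0^ta(\h\nu_s,x)\,ds$ is defined for every $x$ and has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\phi^N_t(x)=\int_0^ta(\tmu^N_s,x)\,ds$. Integrating \eqref{eq:IPS} gives
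\begin{equation}\label{eq:rep}
\tmu^N_t=e^{-\phi^N_t}\tmu^N_0,\qquad \tnu^N=(S_{\phi^N})_\#\tnu^N_0,
\end{equation}
and Assumption~\ref{ass} gives
\begin{equation}\label{eq:equi}
|\phi^N_t(x)|\le MT,\qquad |\phi^N_t(x)-\phi^N_s(y)|\le M|t-s|+LT|x-y| .
\end{equation}
Pairing the $i$-th particle with the $i$-th sample in \eqref{eq:init} and applying \ref{F2}, we obtain
\begin{equation}\label{eq:zero}
\E\big[\W_2^2(\tnu^N_0,\nu_0)\big]\longrightarrow0 .
\end{equation}
Together with \eqref{eq:proj}, this shows that $\varepsilon_N:=\W_2(\tnu^N_0,\nu_0)+\W_p(\tmu^N_0,\mu_0)$ satisfies $\E[\varepsilon_N]\to0$.

\medskip\noindent
\emph{Step 1: For a fixed outcome, if $\varepsilon_N\to0$ along a sequence of indices, then $\cS\neq\emptyset$ and $\Delta_N\to0$ along that sequence.}

The hypothesis passes to subsequences, so it suffices to prove the conclusion along some subsequence. By \eqref{eq:equi} and the Arzel\`a--Ascoli theorem, we may thus assume that $\phi^N\to\phi$ uniformly on bounded subsets of $[0,T]\times\X$, where $\phi$ also satisfies \eqref{eq:equi}. Set
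\[
\mu_t=e^{-\phi_t}\mu_0,\qquad \nu=(S_\phi)_\#\nu_0 .
\]

Let $t_N\to t$ in $[0,T]$, and let $f$ be a $p$-test function on $\X$. By \eqref{eq:rep} and \eqref{eq:moving},
\[
\int f\,d\tmu^N_{t_N}=\int f e^{-\phi^N_{t_N}}\,d\tmu^N_0\longrightarrow\int fe^{-\phi_t}\,d\mu_0=\int f\,d\mu_t .
\]
The choice $f=1$ shows that $\mu_t$ has mass one, so $\mu_t\in\cP_p(\X)$, and \ref{F1} gives $\W_p(\tmu^N_{t_N},\mu_t)\to0$. The curve $t\mapsto\mu_t$ is $\W_p$-continuous by dominated convergence. Since $[0,T]$ is compact, it follows that
\[
\sup_{t\le T}\W_p(\tmu^N_t,\mu_t)\longrightarrow0 .
\]
We can therefore pass to the limit in the definition of $\phi^N$, which gives \eqref{eq:phi}. By Lemma~\ref{lem:exp}, $\nu\in\cS$ and $\h\nu_t=\mu_t$.

Now let $g$ be a $2$-test function on $\cC_T$. Since $\|S_{\phi^N}(z)\|_T\le e^{MT}|z|$, the functions $g\circ S_{\phi^N}$ are $2$-test functions with a common constant. They converge to $g\circ S_\phi$ uniformly on bounded subsets of $\X\times\R_+$, because these sets are relatively compact and $z_N\to z$ implies $S_{\phi^N}(z_N)\to S_\phi(z)$. By \eqref{eq:rep} and \eqref{eq:moving} again,
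\[
\int g\,d\tnu^N=\int g\circ S_{\phi^N}\,d\tnu^N_0\longrightarrow\int g\circ S_\phi\,d\nu_0=\int g\,d\nu .
\]
Thus $\W_{2,T}(\tnu^N,\nu)\to0$ by \ref{F1}, and $\Delta_N\to0$.

\medskip\noindent
\emph{Step 2: Expectations.}

Every subsequence has a further subsequence $(N_k)$ with $\sum_k\E[\varepsilon_{N_k}]<\infty$. Then $\varepsilon_{N_k}\to0$ almost surely. By Step 1, $\cS\ne\emptyset$ and $\Delta_{N_k}\to0$ almost surely. The variable $\Delta_N$ is measurable, being an infimum of continuous functions of the $N$ paths.

Fix one element of $\cS$, and bound both distances in $\Delta_N$ by the triangle inequality through the Dirac mass at the origin. As $\|S_{\phi^N}(z)\|_T\le e^{MT}|z|$ and $\tmu^N_t\le e^{MT}\tmu^N_0$, this yields $\Delta_N\le C(1+\varepsilon_N)$ for a deterministic constant $C$. All the $\Delta_{N_k}$ are therefore dominated by the integrable variable $C(1+\sum_j\varepsilon_{N_j})$, and so $\E[\Delta_{N_k}]\to0$. The initial subsequence was arbitrary, hence $\E[\Delta_N]\to0$.
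\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Theorem~\ref{thm:main} shows that (ii) implies (i). If (i) holds and $\nu,\nu'\in\cS$, then
\[
\W_{2,T}(\nu,\nu')\le\E[\W_{2,T}(\tnu^N,\nu)]+\E[\W_{2,T}(\tnu^N,\nu')]\longrightarrow0,
\]
so $\nu=\nu'$. Taking $t=0$ in \eqref{eq:claim2} gives \eqref{eq:proj}.
\end{proof}

\section{VERIFICATION OF THE TWO CONDITIONS}\label{app:auto}

\begin{proof}[Proof of Proposition~\ref{prop:auto}]
(i) Put $\eta_N=\W_2^2(\tnu^N_0,\nu_0)$. The derivation of \eqref{eq:zero} did not use \eqref{eq:proj}, so $\E[\eta_N]\to0$. Let $D=\X\times[0,B]$ if the initial weights are bounded by $B$, and let $D=\X\times\R_+$ in the other two cases. The closed set $D$ carries every $\tnu^N_0$, and hence also $\nu_0$. In each case there is a constant $C$ such that
\[
w(1+|x|^p)\le C(1+|x|^2+w^2)\qquad\text{on }D .
\]
So if $f$ is a $p$-test function on $\X$, then $wf(x)$ is a $2$-test function on $D$. By \ref{F1}, $\W_p(\tmu^N_0,\mu_0)\to0$ along any sequence for which $\eta_N\to0$. The same inequality bounds the $p$-th moment of $\tmu^N_0$ and gives $\W_p(\tmu^N_0,\mu_0)\le C'(1+\eta_N)$. The subsequence argument of Step 2, with $\eta_N$ in place of $\varepsilon_N$, now yields \eqref{eq:proj}.

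(ii) By (i) and Theorem~\ref{thm:main}, $\cS$ is nonempty. Let $\phi$ and $\psi$ both satisfy \eqref{eq:phi}, and put $u(t)=\sup_x|\phi_t(x)-\psi_t(x)|$. Kantorovich--Rubinstein duality expresses $\W_1$ as a supremum over $1$-Lipschitz functions $f$ on $\R^d$ with $f(0)=0$. These satisfy $|f(x)|\le|x|$, so
\[
\W_1(e^{-\phi_s}\mu_0,e^{-\psi_s}\mu_0)\le\int|x|\,\big|e^{-\phi_s}-e^{-\psi_s}\big|\,d\mu_0\le c\,u(s),\qquad c=e^{MT}\int|x|\,d\mu_0 .
\]
Hence $u(t)\le Lc\int_0^tu(s)\,ds$, and $u=0$ by Gr\"onwall's lemma. Uniqueness follows from Lemma~\ref{lem:exp}.
\end{proof}

\section{ANALYSIS OF THE COUNTEREXAMPLES}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Put $r^N_t=\int\theta\,d\tmu^N_t$. In both examples every position satisfies $|x|\ge1$, so $\theta^2=1$ at each particle. Then \eqref{eq:IPS} and \eqref{eq:bad} give
\begin{equation}\label{eq:r}
\dot r^N_t=G(\tmu^N_t)\big(1-(r^N_t)^2\big).
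\end{equation}
The analogous equation holds for $r_t=\int\theta\,d\mu_t$ along any mean-field solution. By \eqref{eq:sqrt}, we have $G(m_s)=\min\{1,\sqrt{2s_+}\}$.

Moreover, $r^N_1$ is the integral against $\tnu^N$ of the $2$-test function $(x_t,w_t)_{t\le1}\mapsto w_1\theta(x_1)$. By \ref{F1}, the limit \eqref{eq:claim1} would therefore force $r^N_1$ to converge in probability to the constant $\int\theta\,d(\h\nu_1)$.

\medskip\noindent
(i) Here $\tmu^N_t=m_{r^N_t}$. For odd $N$, the initial value $r^N_0$ is negative or positive, each with probability $1/2$. If it is negative, then $r^N$ is constant, since the right-hand side of \eqref{eq:r} vanishes for negative values. If it is positive, then $r^N$ is nondecreasing, and as long as $r^N_t\le1/4$ we have
\[
\frac{d}{dt}\sqrt{r^N_t}=\frac{1-(r^N_t)^2}{\sqrt2}>\frac12 .
\]
This forces $r^N_1>1/4$. Thus $\mathbb P(r^N_1<0)=\mathbb P(r^N_1>1/4)=1/2$ for every odd $N$, and \eqref{eq:claim1} fails for every $\nu$. Since $\X$ is bounded, Proposition~\ref{prop:auto}(i) and Theorem~\ref{thm:main} show that $\cS$ is neither empty nor a singleton.

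\medskip\noindent
(ii) A mean-field solution has $\mu_t=m_{r_t}$ with $r_0=-1/2$. As in (i), $r$ is constant, so $a(\mu_t,\cdot)=0$ and $w_t\equiv1$ is the only solution.

For $N\ge2$, let $\ell=N^{2/5}$, take i.i.d.\ samples $X^{i,N}\sim m_{-1/2}$, and set
\[
\tilde X^{1,N}=\tilde w^{1,N}_0=\ell,\qquad
\tilde X^{i,N}=X^{i,N},\quad\tilde w^{i,N}_0=\frac{N-\ell}{N-1}\quad(i\ge2).
\]
The weights sum to $N$, and the left-hand side of \eqref{eq:init} is $O(\ell^2/N)=O(N^{-1/5})$. By the law of large numbers, $r^N_0\to-1/2$ in probability.

Since $|a|\le2$, the measure $\tmu^N_t$ gives mass at least $e^{-2}\ell/N$ to the point $\ell$ for all $t\le1$. Hence, for every $s$,
\[
\W_2^2(\tmu^N_t,m_s)\ge e^{-2}\,\ell(\ell-1)^2/N\longrightarrow\infty .
\]
For large $N$ we thus have $G(\tmu^N_t)=1$ on $[0,1]$. Solving \eqref{eq:r} gives
\[
r^N_1=\tanh\big(1+\operatorname{artanh}r^N_0\big)\longrightarrow\tanh\big(1-\operatorname{artanh}\tfrac12\big)\neq-\tfrac12
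\]
in probability, so \eqref{eq:claim1} fails.
\end{proof}

\end{document}
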